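\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\te}{\theta}
\newcommand{\Te}{\Theta}
\newcommand{\h}{\widehat}
\newcommand{\x}{\mathsf{x}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Example}{Example}

\title{Risk-minimizing GUE-implementations of truthful reporting: a short proof by a potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Csóka and Viczián determined the least risky budget-balanced transfer rules that implement truthful reporting in Guaranteed Utility Equilibrium (GUE). Their setting is a finite dynamic social choice problem with independent types, private values, simultaneous reports and a fixed efficient pure decision policy. One symmetrized variant of the Guaranteed Utility Mechanism minimizes the sum of the utility variances under truth-telling, and another minimizes the sum of the variances of the total transfers.

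We give a short, self-contained proof of both results, and of uniqueness of the truthful total transfers up to zero-sum constants and null events. Each rule is written in terms of a potential common to all agents. The resulting formula shows both that the rule is a GUE-implementation and that it is optimal. Competing rules are handled by a single change of measure.
\end{abstract}

\section{Introduction}

In a Guaranteed Utility Equilibrium (GUE) with transferable utility, every agent secures a certain expected utility whatever the others do, and these amounts exhaust the largest possible expected total \citep{GUE}. The Guaranteed Utility Mechanism (GUM) makes truthful reporting such an equilibrium in dynamic social choice problems \citep{Cs21,CLRT}; see \citet{Saf} for the static case. It processes the reports one at a time, and the effect of each report on another agent's anticipated payoff is settled between the two agents concerned.

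Many transfer rules provide the same guarantees. \citet{CV} found, for a fixed decision policy, the one that minimizes the sum of the utility variances and the one that minimizes the sum of the variances of the total transfers. Their proof derives a conditional form of the guarantee, and turns it into a necessary condition by comparing infima over restricted classes of strategies. It verifies the GUE property separately for three rules, and then carries out an orthogonality computation over coalitions for each objective. We know of no other proof.\bigskip

This paper proves the same results (Theorems \ref{thm:utility} and \ref{thm:transfer}, Proposition \ref{prop:unique}) from two observations. First, the opponents of an agent can multiply the truthful law of the reports by $1+\varepsilon A$, where $A$ is any fair bet on their own reports and $\varepsilon$ is small. Neither sign of $\varepsilon$ may hurt the agent, so his utility is uncorrelated with $A$. No conditional guarantees are needed, and histories of probability zero need no separate treatment.

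Second, under either rule, what agent $i$ is paid for his report is a function $G$ minus the average of $G$ over that report, with \emph{the same $G$ for all agents}. Such a term is a fair bet on his own report, which gives the guarantee. It is also a common term minus a fair bet on the others' reports, which gives optimality. Both computations over coalitions thereby disappear. The two-agent allocation problem of \citet{CV} shows the idea.\footnote{The example has continuous types and serves only as an illustration.}

\begin{Example}[Allocating one object]
Two agents have independent valuations $\te^1,\te^2$, uniform on $[0,1]$, and the higher report wins the object. Let $j$ be the opponent of $i$. Under truth-telling, the utility variance minimizer gives agent $i$ the utility
\[
U^i=G-\frac{(\te^j)^2}{2},\qquad\text{where}\quad G=\frac{\max(\te^1,\te^2)}{2}+\frac{(\te^1)^2+(\te^2)^2}{4}.
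\]
Agent $j$ could draw his report $s$ from either of the densities $1\pm(s^2-\frac13)$. Hence under every GUE-implementation, the utility of $i$ is uncorrelated with $(\te^j)^2$. Passing to another GUE-implementation adds some $Z$ to $U^1$ and $-Z$ to $U^2$. The covariances of these changes with $G$ cancel, and those with the remaining terms vanish. So the total variance grows by $2\Var(Z)$.
\end{Example}

The rules, the substance of the conditions in Lemmas \ref{lem:necessary} and \ref{lem:sufficient}, and the reduction of optimality to orthogonality are due to \citet{CV}. Lemma \ref{lem:sufficient} is proved by the martingale argument of \citet[Theorem 5.3]{Cs21}, who also observed that symmetrizing GUM produces Shapley values. Our $G$ comes from the potential of the Shapley value of \citet{HM}, with the removal of a player replaced by averaging over his report. See \citet{ST} for a related least-squares view of the Shapley value. Densities of the form $1+\varepsilon A$ are a standard device of semiparametric statistics \citep[Chapter 25]{vdV}. The proofs below do not invoke any result of these works.

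As in \citet{CV}, the model is finite, types are independent, values are private, and reports within a period are simultaneous. The minimum is taken over transfer rules only, with the decision policy held fixed.

\section{The Setup}\label{sec:setup}

The agents are $\I=\{1,\dots,N\}$, and $-i$ stands for $\I\setminus\{i\}$. In period $t\in\{0,\dots,T\}$, the state $\te_t\in\Te=\prod_{k=0}^N\Te^k$ consists of a public state $\te_t^0$ and a private type $\te_t^i$ for each agent, and a decision $x_t\in X$ is made. The sets $\Te$ and $X$ are finite, and $\te_0$ is fixed and known. Given the past, $\te_{t}$ has the product law
\begin{equation}\label{eq:product}
\mu^0(\te_{t-1}^0,x_{t-1})\times\prod_{i\in\I}\mu^i(\te_{t-1}^0,\te_{t-1}^i,x_{t-1}).
\end{equation}

\paragraph{Utilities.} Agent $i$ has utility $\sum_{t=0}^T\bigl(u^i(\te_t^i,x_t)+y_t^i\bigr)$, where $u^i$ is his payoff function and $y_t^i\in\mathbb R$ is the transfer he receives in period $t$.

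\paragraph{Timing.} In period $t\geq1$, each agent sees the public state and his own type, and then all agents simultaneously announce reports $\h\te_t^i\in\Te^i$. We put $\h\te_t^0=\te_t^0$ and $\h\te_0=\te_0$. The public history is $h_t=(\h\te_1,\dots,\h\te_t)$, and $h_0$ is empty.

\paragraph{Mechanism.} A pure decision policy $x_t=\x(h_t)$ is fixed throughout. A transfer rule $y$ specifies each $y_t^i$ as a function of $h_t$. It is \emph{budget-balanced} if $\sum_iy_t^i\equiv0$ for every $t$.

\paragraph{Strategy.} A pure coordinated strategy of a set of agents chooses their period-$t$ reports as a function of $h_{t-1}$, of $\te_t^0$ and of their types up to period $t$. A \emph{coordinated strategy} is a probability distribution over pure ones.

\subsection{Partial histories and increments}

All functions below are real functions of the report path $\h\te\in\Te^T$. Identities between them hold on every path unless stated otherwise. Put
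\[
V^i=\sum_{t=0}^Tu^i\bigl(\h\te_t^i,\x(h_t)\bigr),\qquad Y^i(y)=\sum_{t=0}^Ty_t^i,\qquad U^i(y)=V^i+Y^i(y),
\]
and $W=\sum_iV^i$. If agent $i$ is truthful, his utility is $U^i(y)$, whatever the others do.

For $k\in\{0\}\cup\I$, let $p_t^k=p_t^k(\h\te_t^k\mid h_{t-1})$ be the probability of $\h\te_t^k$ under the kernel $\mu^k$ evaluated at $\h\te_{t-1}$ and $\x(h_{t-1})$. Under truth-telling the report path has the law
\[
P=\prod_{t=1}^T\prod_{k=0}^Np_t^k.
\]
The symbols $\E$, $\Var$ and $\Cov$ always refer to $P$. To \emph{average out} $\h\te_t^k$ from a function of $h_t$ is to sum over this coordinate with the weights $p_t^k$. These weights involve no other coordinate of period $t$, so the averagings within a period commute.

\begin{Def}[Continuation expectations]
Let $\cE_{T,\I}f=f$. For $t=T,\dots,1$ and $H\subseteq\I$, obtain $\cE_{t,H}f$ from $\cE_{t,\I}f$ by averaging out $\h\te_t^j$ for all $j\in\I\setminus H$, and obtain $\cE_{t-1,\I}f$ from $\cE_{t,\emptyset}f$ by averaging out $\h\te_t^0$.
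\end{Def}

Thus $\cE_{t,H}f$ is the anticipated value of $f$ at the partial history $h_{t,H}=(h_{t-1},\h\te_t^0,(\h\te_t^j)_{j\in H})$, and $\cE_{0,\I}f=\E f$. For agent $i$, we split period $t\geq1$ into three steps: the public state, the others' reports, and his own report. The corresponding \emph{increments} are
\[
\Delta_t^0=\cE_{t,\emptyset}-\cE_{t-1,\I},\qquad
\Delta_t^{-i}=\cE_{t,-i}-\cE_{t,\emptyset},\qquad
\Delta_t^{i}=\cE_{t,\I}-\cE_{t,-i}.
\]
By construction, each increment of $f$ is a fair bet on its step: it depends only on the history up to and including that step, and averaging out the coordinates of that step makes it zero. In particular, it has mean zero under $P$. We will use three identities:
\begin{align}
f&=\E f+\sum_{t=1}^T\bigl(\Delta_t^0+\Delta_t^{-i}+\Delta_t^i\bigr)f,\label{eq:telescope}\\
\Delta_t^i&=(\cE_{t,\I}-\cE_{t,\emptyset})-\Delta_t^{-i},\label{eq:swap}\\
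\Delta_t^i\,\cE_{t,H}&=\cE_{t,H}-\cE_{t,H\setminus\{i\}}.\label{eq:drop}
\end{align}
The first two are telescoping sums. The third holds because $\Delta_t^i$ subtracts from a function of $h_t$ its average over $\h\te_t^i$. Both sides of \eqref{eq:drop} are zero if $i\notin H$.

\section{Defining GUE-implementation of truthful reporting}

\begin{Def}[GUE-implementation]\label{def:GUE}
A budget-balanced transfer rule $y$ is a GUE-implementation of truthful reporting, or a GUE-implementation for short, if truth-telling gives each agent $i$ an expected utility of at least $\E\,U^i(y)$ against every coordinated strategy of $-i$.
\end{Def}

This is Definition 2 of \citet{CV}, where $\x$ is chosen to maximize the expected total payoff under truth-telling. With that choice the guarantees add up to the largest possible expected total utility, as GUE requires: transfers cancel, and a joint reporting strategy followed by $\x$ is just another decision policy. Efficiency of $\x$ has no further role in this paper.

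\section{Conditions for GUE-implementation and for optimality}

\subsection{Necessary condition}

\begin{Lemma}[Change of measure]\label{lem:necessary}
If $y$ is a GUE-implementation, then
\[
\Cov\bigl(U^i(y),\Delta_t^{-i}f\bigr)=0
\]
for every agent $i$, period $t\geq1$ and function $f$.
\end{Lemma}

\begin{proof}
Put $A=\Delta_t^{-i}f$, and take $\varepsilon\in\mathbb R$ with $|\varepsilon A|\leq1$ everywhere. Let the agents in $-i$ ignore their types and draw their reports from $\prod_{j\neq i}p_\tau^j$ in each period $\tau\neq t$, and from $(1+\varepsilon A)\prod_{j\neq i}p_t^j$ in period $t$. Since $A$ is a fair bet on their reports, the latter is a probability distribution determined by $h_{t,\emptyset}$. So this is a coordinated strategy.\footnote{Making the draws in advance, independently for each of the finitely many partial histories, exhibits it as a distribution over pure strategies.}

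Let $i$ be truthful. The kernels $\mu^0$ and $\mu^i$ do not involve the others' types, so the public state and agent $i$ still contribute the factors $p_\tau^0$ and $p_\tau^i$. The report path therefore has the law $(1+\varepsilon A)P$, and Definition \ref{def:GUE} gives $\varepsilon\,\E[A\,U^i(y)]\geq0$. As $\varepsilon$ may have either sign and $\E A=0$, the claim follows.
\end{proof}

\subsection{Sufficient condition}

\begin{Lemma}[Fair bets stay fair]\label{lem:sufficient}
Let $y$ be budget-balanced. If each $U^i(y)$ is a constant plus a sum of terms of the forms $\Delta_t^0f$ and $\Delta_t^if$, then $y$ is a GUE-implementation.
\end{Lemma}

\begin{proof}
Let $i$ be truthful and fix a pure coordinated strategy of $-i$. Condition on the true states before period $t$, which determine $h_{t-1}$. By \eqref{eq:product}, the variables $\te_t^0$, $\te_t^{-i}$, $\te_t^i$ are then independent, and the first and last have the laws $p_t^0$ and $p_t^i$. The history $h_{t,-i}$ is a function of the first two, so it is independent of $\h\te_t^i=\te_t^i$. Hence all terms $\Delta_t^0f$ and $\Delta_t^if$ have mean zero, and the expected utility of $i$ equals the constant. This holds for every pure strategy of $-i$, including truth-telling, and so for every mixture.
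\end{proof}

\subsection{Optimality condition}

\begin{Lemma}[A common potential implies optimality]\label{lem:optimal}
Let $y$ be a GUE-implementation, and let the letter $R$ stand for $U$ or for $Y$. Suppose that for every $i$,
\begin{equation}\label{eq:form}
R^i(y)=c^i+F+\sum_{t=1}^T\bigl(\Delta_t^iG_t+\Delta_t^{-i}f^i\bigr),
\end{equation}
where $c^i$ is a constant, $f^i$ is any function, and the functions $F$ and $G_t$ are the same for all agents. Then every GUE-implementation $y'$ satisfies
\begin{equation}\label{eq:pythagoras}
\sum_{i}\Var R^i(y')=\sum_{i}\Var R^i(y)+\sum_{i}\Var\bigl(Y^i(y')-Y^i(y)\bigr).
\end{equation}
\end{Lemma}

\begin{proof}
Put $C=F+\sum_t(\cE_{t,\I}-\cE_{t,\emptyset})G_t$. By \eqref{eq:swap},
\[
R^i(y)=c^i+C+\sum_{t=1}^T\Delta_t^{-i}(f^i-G_t).
\]
Let $Z^i=Y^i(y')-Y^i(y)=U^i(y')-U^i(y)$. Lemma \ref{lem:necessary}, applied to $y$ and $y'$, shows that $Z^i$ is uncorrelated with the last sum. Budget balance gives $\sum_iZ^i=0$, so
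\[
\sum_i\Cov\bigl(R^i(y),Z^i\bigr)=\Cov\Bigl(C,\sum_iZ^i\Bigr)=0.
\]
Now expand the variance of $R^i(y')=R^i(y)+Z^i$ and sum over $i$.
\end{proof}

\section{The Utility Variance Minimizer}

Given an order of the agents, let $B_i$ be the set of those who precede $i$. For $K\subseteq\I$ and $t\geq1$, the operator
\[
M_{t,K}^i=\cE_{t,(B_i\cup\{i\})\cap K}-\cE_{t,B_i\cap K}
\]
measures the effect of $i$'s report when only the reports of $K$ are processed. Telescoping along the order gives
\begin{equation}\label{eq:order}
\sum_{i\in\I}M_{t,K}^i=\cE_{t,K}-\cE_{t,\emptyset}.
\end{equation}

\begin{Lemma}[The potential]\label{lem:potential}
The average of $M_{t,K}^i$ over all $N!$ orders is
\[
\sum_{i\in H\subseteq K}\frac{\cE_{t,H}-\cE_{t,H\setminus\{i\}}}{|H|\binom{|K|}{|H|}}=\Delta_t^i\,\Pi_{t,K},
\qquad\text{where}\quad
\Pi_{t,K}=\sum_{\emptyset\neq H\subseteq K}\frac{\cE_{t,H}}{|H|\binom{|K|}{|H|}}.
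\]
\end{Lemma}

\begin{proof}
If $i\notin K$, then $M_{t,K}^i=0$ and the first sum is empty. If $i\in H\subseteq K$, then $(B_i\cup\{i\})\cap K=H$ means that the members of $H$ come first within $K$ and $i$ comes last within $H$. This has probability $\binom{|K|}{|H|}^{-1}|H|^{-1}$, which gives the first sum. The equality is \eqref{eq:drop}, as the sets not containing $i$ contribute zero to $\Delta_t^i\,\Pi_{t,K}$.
\end{proof}

\paragraph{GUM and sym-GUM.} Under GUM, in each period $t\geq1$ every agent $j$ pays $M_{t,\I}^iV^j$ to every agent $i$. (Including $j=i$ changes nothing.) So agent $i$ receives $M_{t,\I}^iW$, and by \eqref{eq:order} he pays $(\cE_{t,\I}-\cE_{t,\emptyset})V^i$. Sym-GUM is the average of this rule over all orders.

\paragraph{Modified sym-GUM.} The modified rule $\overline y^+$ also gives agent $i$ the amount $\Delta_t^0(W/N-V^i)$, which vanishes if there is no public state. Nothing is paid in period $0$. By Lemma \ref{lem:potential}, for $t\geq1$,
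\begin{equation}\label{eq:Urule}
\overline y_t^{+,i}=\frac{\Delta_t^0W}{N}+\Delta_t^iG_t-(\cE_{t,\I}-\cE_{t-1,\I})V^i,
\qquad G_t=\Pi_{t,\I}W.
\end{equation}
Written out with the first sum in Lemma \ref{lem:potential}, this is formula (50) of \citet{CV}, whose $\Upsilon_{t,H}^j$ is our $\cE_{t,H}V^j$.

\begin{Theorem}[Utility variance minimization; Csóka and Viczián]\label{thm:utility}
In the setup of Section \ref{sec:setup}, the rule \eqref{eq:Urule} is a GUE-implementation of truthful reporting, and it minimizes $\sum_i\Var U^i(y)$ among all such implementations $y$.
\end{Theorem}

\begin{proof}
The rule is budget-balanced, since GUM consists of bilateral payments and $\sum_i(W/N-V^i)=0$. Summing \eqref{eq:Urule} over $t$ and adding $V^i$ gives
\[
U^i(\overline y^+)=\E V^i+\sum_{t=1}^T\frac{\Delta_t^0W}{N}+\sum_{t=1}^T\Delta_t^iG_t.
\]
By Lemma \ref{lem:sufficient}, the rule is a GUE-implementation. By Lemma \ref{lem:optimal} with $R=U$, $F=\sum_t\Delta_t^0W/N$ and $f^i=0$, it is optimal.
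\end{proof}

\section{The Transfer Variance Minimizer}

Let $N\geq2$. Under the GUM-like rule of \citet{CV}, agent $j$ pays $M_{t,-j}^iV^j$ to agent $i$, so the payer's current report is left out of the calculation. By \eqref{eq:order}, agent $i$ pays $\Delta_t^{-i}V^i$ in total. Let $\overline y$ be the average of this rule over all orders, again with nothing paid in period $0$. By Lemma \ref{lem:potential}, for $t\geq1$,
\begin{equation}\label{eq:Trule}
\overline y_t^i=\Delta_t^iG_t'-\Delta_t^{-i}V^i,
\qquad G_t'=\sum_{j\in\I}\Pi_{t,-j}V^j.
\end{equation}
Written out in the same way, this is formula (76) of \citet{CV}.

\begin{Theorem}[Transfer variance minimization; Csóka and Viczián]\label{thm:transfer}
In the setup of Section \ref{sec:setup} with $N\geq2$, the rule \eqref{eq:Trule} is a GUE-implementation of truthful reporting, and it minimizes $\sum_i\Var Y^i(y)$ among all such implementations $y$.
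\end{Theorem}

\begin{proof}
The payments are bilateral, so the rule is budget-balanced. By \eqref{eq:Trule} and \eqref{eq:telescope},
\begin{align*}
Y^i(\overline y)&=\sum_{t=1}^T\bigl(\Delta_t^iG_t'-\Delta_t^{-i}V^i\bigr),\\
U^i(\overline y)&=\E V^i+\sum_{t=1}^T\bigl(\Delta_t^0V^i+\Delta_t^i(V^i+G_t')\bigr).
\end{align*}
By the second line and Lemma \ref{lem:sufficient}, the rule is a GUE-implementation. By the first line and Lemma \ref{lem:optimal} with $R=Y$, $F=0$ and $f^i=-V^i$, it is optimal.
\end{proof}

\section{Uniqueness}

\begin{Proposition}[Uniqueness; Csóka and Viczián]\label{prop:unique}
Let $y$ be the rule of Theorem \ref{thm:utility} or of Theorem \ref{thm:transfer}. A GUE-implementation $y'$ attains the same minimum if and only if there are constants $c^i$ with $\sum_ic^i=0$ such that $Y^i(y')=Y^i(y)+c^i$ holds $P$-almost surely for every $i$. If in addition $\E Y^i(y')=0$ for every $i$, then all $c^i$ are zero.
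\end{Proposition}

\begin{proof}
By \eqref{eq:pythagoras}, $y'$ is optimal exactly when every $Y^i(y')-Y^i(y)$ has variance zero, that is, is almost surely constant. The constants sum to zero by budget balance. Finally, $\E Y^i(y)=0$, because \eqref{eq:Urule} and \eqref{eq:Trule} are sums of increments.
\end{proof}

\end{document}
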